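# The Minimax Regret of Bandit PCA with Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard, Ostrovskii and Saha (2026) proved that Bandit PCA with unit-trace gains admits regret $\tilde O(\sqrt{dT})$. They interpreted the problem as a quantum stabilization game, in which the learner tests an adversarial state against a pure state of its choice and is rewarded if the test succeeds. Their learner is told the exact success probability. We study the physical game, where the learner receives only the outcome and the collapsed system, and can carry $q$ qubits between rounds. With $\bar q=\min(1+q,d^2)$, we show that the minimax regret is $\sqrt{dT}/\bar q^{1/4}$ up to logarithmic factors. The lower bound holds for all $T\ge d$, and our algorithm matches it for $T\ge d\bar q^{9/2}$. Thus polylogarithmically many qubits cannot improve $\sqrt{dT}$ by more than logarithms, while at long horizons $\tilde\Theta(d^2)$ qubits are necessary and sufficient to reach the full-information rate $\tilde O(\sqrt T)$.

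## 1 Introduction

In Bandit PCA [KN19], a learner repeatedly picks a unit vector $w_t$ and observes only its reward $w_t^*G_tw_t$, where the matrix $G_t$ is chosen by an adversary. Blanchard, Ostrovskii and Saha [BOS26] gave an algorithm with regret $\tilde O(r\sqrt{dT})$ for gains of nuclear norm at most $r$. They also noted that unit-trace gains are quantum states, so that the reward is the probability of a measurement outcome. We ask how far their rate $\sqrt{dT}$ can be improved when the game is played on an actual quantum system.

**Stabilization game.** In round $t$, the adversary prepares a $d$-dimensional system in a state $\rho_t$. The learner chooses $w_t$, and the system undergoes the test $\{w_tw_t^*,I-w_tw_t^*\}$. The first outcome earns a reward of $1$. Unlike in Bandit PCA, the learner sees a random bit instead of its mean. In exchange it keeps the collapsed system, which it may measure at once or process with a quantum memory of $q$ qubits.

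**Prior work and challenges.** The quantum bandits of [LHT22, LT26] involve a fixed state and use only the outcome of the test. Joint measurements are well understood for tomography of a fixed state. With measurements on $m\le d^2$ copies at a time, accuracy $\delta$ in trace distance costs $\Theta(d^3/(\sqrt m\,\delta^2))$ copies [CLL24, PSW25, PSTW25, KLMR26, NZ26].

These results yield neither of our bounds. Regret concerns one direction, so a good learner need not estimate a whole state. The cited lower bounds also assume that the memory is erased between batches, whereas ours may stay coherent throughout, as in [CCHL21].

An algorithm faces three further obstacles. The log-determinant regularizer of [KN19, BOS26] contributes a factor $\sqrt d$ to the regret bound regardless of the estimator. The test destroys the block $(I-w_tw_t^*)\rho_tw_t$, which is the gradient of the reward. Finally, waiting for a batch of $m$ systems costs a factor $\sqrt m$ in the usual analysis, more than the factor $m^{1/4}$ to be gained.

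| Feedback | Upper bound | Lower bound | Reference |
|---|---|---|---|
| The matrix $\rho_t$ | $\sqrt T$ | $\sqrt T$ | [NKW16] |
| The number $w_t^*\rho_tw_t$ | $d\sqrt T$ | $\sqrt T$ | [KN19] |
| The number $w_t^*\rho_tw_t$ | $\sqrt{dT}$ | $\sqrt{dT}$ | [BOS26] |
| Collapsed system, $q$ qubits | $\sqrt{dT}/\bar q^{1/4}+d\bar q^2$ | $\sqrt{dT}/\bar q^{1/4}$ | **This work** |

*Table 1: Regret for gains of trace at most one and $T\ge d$, without logarithms. The first three rows quote results for real matrices and are not used in our proofs.*

**Our contributions.** Below, $C$ and $c$ are positive absolute constants.

**Theorem 1.** *For every $m\in[d^2]$, Algorithm 1 uses $(m-1)\lceil\log_2d\rceil$ qubits of memory and, against every adaptive adversary, achieves*
$$\mathrm{Reg}_T\le C\,\frac{\sqrt{dT}}{m^{1/4}}\log^2(edT)+Cdm^2\log^3(ed).$$

**Theorem 2.** *For all $d\ge2$, $T\ge1$ and $q\ge0$, every learner with $q$ qubits of memory suffers, against some adaptive adversary,*
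$$\mathrm{Reg}_T\ge c\,\min\left\{T,\ d+\sqrt T+\sqrt{\frac{dT}{1+\sqrt q\,\log(eT)}}\right\}.$$
*This holds even if the learner may play mixed states and receives each system undisturbed.*

Taking $m=\min(d^2,1+\lfloor q/\lceil\log_2d\rceil\rfloor)$ gives the following.

**Corollary 3.** *If $T\ge d\bar q^{9/2}$, the minimax regret is $\sqrt{dT}/\bar q^{1/4}$ up to factors polylogarithmic in $dT$.*

For $q=0$ this covers every horizon $T\ge d$. For large $q$ and short horizons, our bounds do not match. The algorithm has one component for each obstacle above.

1. **A potential adapted to unit trace.** It agrees with the top eigenvalue up to $\tilde O(\sqrt{dT}/m^{1/4})$. Its gradient also leaves some probability unused, which we spend to offset the variance of the estimator.
2. **Probes and filters.** Small tilts of the leading eigenvector move the gradient into the part of the state that survives the test.
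3. **Random flushes.** Batches end at unpredictable times, and the outcome is used with a large weight for one round. In expectation this recovers the reward lost by waiting.

## 2 Problem statement

**Notation.** We work over $\mathbb C^d$ with $d\ge2$, and $\mathcal S_d$ is the set of density matrices. We write $\langle A,B\rangle=\mathrm{tr}(A^*B)$, and $X_+$ for the positive part of a Hermitian matrix $X$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbol $\lesssim$ hides an absolute constant.

For $Q\succ0$, let $\langle A,B\rangle_Q=\mathrm{tr}(QAQB)$ on Hermitian matrices, with norm $\|\cdot\|_Q$. The component of $A$ orthogonal to $I$ in this inner product is denoted $A^\circ$. Thus $\mathrm{tr}(QA^\circ Q)=0$.

**Protocol.** Each round $t\in[T]$ has four steps.

1. The adversary sees the classical history of earlier rounds and prepares a fresh system in a state $\rho_t\in\mathcal S_d$.
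2. The learner, who may toss coins and measure its memory, chooses a unit vector $w_t$.
3. The projective test $\{w_tw_t^*,I-w_tw_t^*\}$ is applied to the system.
4. The learner sees the outcome and applies any quantum instrument to the system and its memory. It retains all classical data and at most $q$ qubits.

As in [BOS26], the regret is
$$\mathrm{Reg}_T=\max_{\|w\|=1}\mathbb E\sum_{t=1}^T\langle ww^*-w_tw_t^*,\rho_t\rangle.$$

In the *relaxed game*, the learner announces any $W_t\in\mathcal S_d$, is credited $\langle W_t,\rho_t\rangle$, and step 3 is omitted. This only helps the learner, who can perform the test itself.

## 3 Near-optimal algorithm for the stabilization game

### 3.1 Algorithm construction

Fix $m\in[d^2]$ and set
$$R=\frac{\sqrt{dT}}{m^{1/4}},\qquad \varepsilon=\frac dR,\qquad L=\log(edT),\qquad \kappa=6L+4C_1,\qquad h=\frac1{2m}.$$
The absolute constant $C_1\ge1$ is chosen in Appendix A.4. Until the last step of that appendix, we assume
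$$\varepsilon m^2L\le1/C_0,\tag{1}$$
where $C_0$ is sufficiently large in terms of $C_1$. We will often use $\varepsilon T=R\sqrt m$ and $m\le R\le T\le R^2$.

**Potential.** Let $f(x)=-\log(1-x)-x$. For a Hermitian matrix $X$, define
$$\Phi(X)=\min_{c>\|X_+\|_{\rm op}}\Big\{c-\kappa R\log c+\frac cR\,\mathrm{tr}f(X_+/c)\Big\}.$$
From here through Appendix A, $c$ denotes the minimizer. Put
$$Q=\frac1R(I-X_+/c)^{-1},\qquad W=Q-\frac IR,\qquad \eta=\frac Rc+\frac RT.$$
Matrix entries refer to an eigenbasis $e_1,\dots,e_d$ of $W$ in which $W_{11}$ is largest. With $P_\perp=I-e_1e_1^*$, let
$$s_1=\tfrac12\mathrm{tr}(P_\perp W),\quad D_1=\frac{P_\perp W}{2s_1},\qquad s_2=\eta,\quad D_2=\frac{P_\perp}{d-1},$$
where $D_1=D_2$ if $s_1=0$. The learner aims to play the normalization of
$$U=W+C_1\eta\,(W+D_1+D_2).$$

**Sampling scheme.** Stored systems are sorted into buffers $0,1,2$. If $W_{11}>1/3$, each of two *probes* $a\in\{1,2\}$ is selected with probability $1/10$. Probe $a$ draws an index $i\ge2$ with probability $(D_a)_{ii}$ and a uniform phase $\phi$, and sets
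$$w=\sqrt{1-s_a}\,e_1+\phi\sqrt{s_a}\,e_i,\qquad z=\sqrt{s_a}\,e_1-\phi\sqrt{1-s_a}\,e_i,\qquad F=\frac{e_1z^*+P_\perp}{\sqrt2}.$$
It plays $w$. If the test fails, it applies the instrument with Kraus operators $F$ and $(I-F^*F)^{1/2}$, and on the first outcome stores the system in buffer $a$. This is valid because $F^*F=(zz^*+P_\perp)/2\preceq I$.

If no probe is selected, the learner plays a basis vector and stores the collapsed system in buffer $0$. The overall probability $b_i$ of playing $e_i$ in this way is determined by requiring $\mathbb E[ww^*]=U/\mathrm{tr}\,U$.

**Gain estimation.** Each buffer is read by a version of the estimator of [PSTW25]. For identical copies its variance bound is due to [PSW25, PSTW25], and a related Gaussian measurement appears in [NZ26]. We include a proof because we need unequal inputs and a tail bound.

**Lemma 4.** *For $n\ge0$, there is a measurement on $n$ systems whose outcome is a Hermitian matrix $\hat\Sigma$ of trace $n$, with the following property. On input $\sigma_1\otimes\dots\otimes\sigma_n$, with $\Sigma=\sum_s\sigma_s$, and in any fixed orthonormal basis,*
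$$\mathbb E\hat\Sigma=\Sigma,\qquad \mathbb E|\hat\Sigma_{ij}-\Sigma_{ij}|^2\le\Sigma_{ii}+\Sigma_{jj}+O(\sqrt n),\qquad \mathbb E\,e^{\frac12\max_{ij}|\hat\Sigma_{ij}|}\le2d\,4^n.$$

Entry $(i,j)$ is read from buffer $a(i,j)$. If $W_{11}>1/3$ and $j\ge2$, then $a(1,j)=a(j,1)$ equals $1$ when $W_{jj}\ge1/R$ and $2$ otherwise. All other entries have $a(i,j)=0$. Define symmetric coefficients $\gamma_{ij}$ by
$$\frac{\gamma_{ij}}{1-h}=\begin{cases}\sum_kb_k,& i=j,\\ \sum_{k\ne i,j}b_k,& i\ne j,\ a(i,j)=0,\\ \frac1{20}\sqrt{s_a}\,\big(1-s_a(D_a)_{jj}\big),& i=1,\ a=a(1,j)\ne0.\end{cases}$$
For a triple of matrices $\sigma=(\sigma^0,\sigma^1,\sigma^2)$, let $(\mathcal D\sigma)_{ij}=\sigma^{a(i,j)}_{ij}/\gamma_{ij}$. To *read the buffers* is to apply Lemma 4 to each of them and return $\hat S=\mathcal D(\hat\Sigma^0,\hat\Sigma^1,\hat\Sigma^2)$.

> **Algorithm 1.** Start from $X=(R^2/d)I$. Each epoch begins with empty buffers and computes the quantities above from $X$. In each round $t$ of the epoch:
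>
> - **With probability $h$, flush.** Read the buffers. Set $U_t=U+32m\eta\,Q\hat S^\circ Q$ if $\|\hat S^\circ\|_Q\le16m$, and $U_t=U$ otherwise. Play a random eigenvector of $U_t$ so that $\mathbb E[w_tw_t^*]=U_t/\mathrm{tr}\,U_t$. Discard the system and end the epoch.
> - **Otherwise,** set $U_t=U$ and follow the sampling scheme. If the epoch has lasted $m$ rounds or $t=T$, read the buffers and end the epoch.
>
> When an epoch ends, update $X\leftarrow X+\hat S$.

At most $m-1$ systems are held between rounds.

### 3.2 Proof sketch of Theorem 1

**Step 1: Potential.** Over the game, $\Phi$ grows in expectation by at least the comparator's reward minus $O(RL^2)$. Up to small terms, an epoch increases it by at most $\langle W,\hat S\rangle+4\eta\|\hat S^\circ\|_Q^2$. Playing $W$ earns the first term, so the learner must also earn the second.

**Step 2: Variance.** One part of $\eta\|\hat S^\circ\|_Q^2$ is bounded by a multiple of the reward of $\eta(W+D_1)$, and the bonus $U-W$ earns it. Another part comes from the $\sqrt n$ term in Lemma 4. It is $O(\varepsilon\sqrt m)$ per epoch, hence $O(R)$ in total.

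**Step 3: Delay.** What remains is a sum of cross terms between $\rho_t$ and the current contents of the buffers. The adversary fixes $\rho_t$ before the flush coin is tossed, so the correction $U_t-U$ earns these terms in expectation.

## 4 Lower bound for the stabilization game

### 4.1 Adaptive adversary construction

We borrow from [BOS26] the idea of hiding a good subspace and penalizing the directions that the learner has used. Our penalty is gradual, and it is implemented by a quantum channel that does not depend on the hidden subspace.

Fix an integer $p\in[1,d/2]$ and $0<\Delta\le1/(2p)$, and suppose $\theta:=p/(16T)\le1$. Draw a Haar-random projector $P$ of rank $p$, and put
$$H=P-\frac pdI,\qquad \rho=\frac Id+\Delta H.$$
The state $\rho$ has eigenvalue $\beta=(1-p\Delta)/d\in[\frac1{2d},\frac1d]$ on $P^\perp=I-P$, and $\alpha=\beta+\Delta$ on $P$.

> **Algorithm 2 (adversary).** Start from $K_1=I$. In round $t$, prepare $\rho_t=\mathcal N_t(\rho)$, where
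> $$\mathcal N_t(\sigma)=\tfrac12K_t\sigma K_t^*+\mathrm{tr}\big(\sigma-\tfrac12K_t\sigma K_t^*\big)\,\nu_t,\qquad \nu_t=\frac{I-\frac12K_tK_t^*}{\mathrm{tr}(I-\frac12K_tK_t^*)}.$$
> After seeing $W_t$, set $K_{t+1}=(I-\theta W_t)^{1/2}K_t$.

Each $K_t$ is a contraction, so $\mathcal N_t$ is a channel. It fixes $I$, and $\nu_t\preceq2I/d$.

### 4.2 Proof sketch of Theorem 2

Let $x=(x_1,\dots,x_T)$ be the learner's classical record. Since $\mathcal N_t$ depends only on $x_{<t}$, the whole game is a protocol that reads $T$ copies of $\rho$ using $q$ qubits of memory.

**From regret to estimation.** The penalty forces a successful learner to use many directions of $P$. Consequently, low regret requires $\mathbb E[H\mid x]$ to have Frobenius norm of order $\sqrt p$ (Lemma 7).

**From estimation to memory.** Integration by parts bounds this norm in terms of a sum of $T$ matrices, one per copy (Lemma 8). Correlations between the terms before and after a given time must pass through the memory. Splitting time dyadically bounds the mean square of the sum by $O(T(1+\sqrt q\log T))$ (Lemma 9).

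## 5 Conclusion and perspectives

The rate $\sqrt{dT}$ of [BOS26] is also the minimax rate of the physical game without quantum memory. At long horizons, memory reduces it by the fourth root of the number of qubits, until the full-information rate is reached.

**Short horizons.** With unlimited memory, Theorem 1 gives $\tilde O(\sqrt T+d^5)$, while Theorem 2 gives $\Omega(\sqrt T+d)$ for $T\ge d$. We do not know the correct additive term.

**Mixed actions.** [BOS26] ask what changes if the learner may play mixed states. In our model and in the range of Corollary 3, the rate is unchanged. This does not settle the question for their exact feedback.

**Oblivious adversaries.** Our lower bound uses adaptivity. The dependence on $q$ against an oblivious adversary remains open.

## A Proof of the regret upper bound

### A.1 The joint measurement

*Proof of Lemma 4.* For $n=0$, output $0$. Otherwise, let $\Pi_\lambda$ be the Schur–Weyl projectors on $(\mathbb C^d)^{\otimes n}$, and let $\ell\le n$ be the number of rows of $\lambda$. Let $\mathcal G_\ell$ be the law of a complex $d\times\ell$ matrix $Z$ with density proportional to $e^{-\mathrm{tr}ZZ^*}$, and write $Y=ZZ^*$.

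The operator $\int Y^{\otimes n}d\mathcal G_\ell$ commutes with permutations and with tensor powers of unitaries. It therefore acts as a scalar $c_\lambda$ on the range of $\Pi_\lambda$. This scalar is positive, since the Schur polynomial $s_\lambda$ is positive at positive semidefinite matrices of rank $\ell$. Hence $c_\lambda^{-1}\Pi_\lambda Y^{\otimes n}d\mathcal G_\ell(Z)$ is a POVM with outcome $(\lambda,Z)$.

For Hermitian $A\prec I$, the substitution $Z\mapsto(I-A)^{-1/2}Z$ gives
$$\mathbb E\big[\det(I-A)^\ell\,e^{\mathrm{tr}(AY)}\big]=\prod_{s=1}^n\mathrm{tr}\big(\sigma_s(I-A)^{-1}\big).\tag{2}$$
Expanding to second order at $A=0$ yields $\mathbb E[Y-\ell I]=\Sigma$ and
$$\mathrm{Var}\,\langle A,Y-\ell I\rangle=\mathbb E[\ell]\,\mathrm{tr}A^2+2\,\mathrm{tr}(A^2\Sigma)-\sum_s\langle A,\sigma_s\rangle^2.$$
Applied to real and imaginary parts, this bounds the variance of entry $(i,j)$ by $\Sigma_{ii}+\Sigma_{jj}+\mathbb E\ell$.

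Taking $A=e_ie_i^*/2$ in (2) gives $\mathbb Ee^{Y_{ii}/2}\le4^n$. The entries of $Y-\ell I$ have modulus at most $\max(\ell,\max_iY_{ii})$, so the exponential bound follows.

To bound $\mathbb E\ell$, sum the antisymmetrizing projectors over all $k$-subsets of the systems. The sum is central in the group algebra, so it is a scalar on the range of each $\Pi_\lambda$. If $\ell\ge k$, the branching rule shows that each summand is nonzero there, so the scalar is at least $1$. On a product state each summand has expectation at most $1/k!$, by Hadamard's inequality for Gram determinants. Therefore $\mathbb P(\ell\ge k)\le\binom nk/k!\le(e^2n/k^2)^k$, and $\mathbb E\ell\lesssim\sqrt n$.

Finally, given $\lambda$, the density of $Z$ with respect to $\mathcal G_\ell$ is homogeneous of degree $2n$. Thus $\mathrm{tr}\,Y$ has mean $n+d\ell$ and is independent of $Y/\mathrm{tr}\,Y$. Output
$$\hat\Sigma=(n+d\ell)\,\frac{Y}{\mathrm{tr}\,Y}-\ell I.$$
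This matrix has trace $n$ and is a conditional expectation of $Y-\ell I$, so all three properties carry over by Jensen's inequality. ∎

In particular $\mathrm{tr}\,\hat S\ge0$, so Algorithm 1 maintains $\mathrm{tr}X\ge R^2$.

### A.2 Properties of the potential

**Lemma 5.** *The function $\Phi$ is convex, $W$ is a subgradient at $X$, and $\mathrm{tr}\,W\le1.01$. If $\mathrm{tr}X\ge R^2$, then $R/c\le\varepsilon$ and*
$$0.99\le\mathrm{tr}\,W\le1+\frac Rc\Big(\frac{2L\,\mathrm{tr}X_+}{R^2}-\kappa\Big).\tag{3}$$
*In that case, every Hermitian $A$ satisfies*
$$\Phi(X+A)-\Phi(X)\le\langle W,A\rangle+4\eta\|A^\circ\|_Q^2+\mathrm{err}(A),\tag{4}$$
*where $\mathrm{err}(A)=20\kappa\varepsilon^3\|A\|_Q^2+3R\|A\|_Q\,\mathbf 1\{\varepsilon\|A\|_Q>1/8\}$. Finally, with $x_0=R^2/d$, every $S\succeq0$ of trace $T$ satisfies*
$$\Phi(x_0I+S)-\Phi(x_0I)\ge\|S\|_{\rm op}-O(\kappa RL).\tag{5}$$

*Proof.* The map $X\mapsto\mathrm{tr}f(X_+)$ is convex and differentiable on $\{X\prec I\}$, so its perspective is jointly convex. This gives the convexity and subgradient claims.

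Let $x_i$ be the eigenvalues of $X_+/c$, and let $y_i=x_i/(1-x_i)=RW_{ii}$. Stationarity in $c$ reads
$$1-\frac{\kappa R}c+\frac1R\mathrm{tr}f(X_+/c)-\frac{\langle W,X_+\rangle}c=0,\tag{6}$$
which is equivalent to
$$\mathrm{tr}\,W=1-\frac{\kappa R}c+\frac1R\sum_i\log(1+y_i).$$
Since $\log(1+y)\le\sqrt y$, we get $\mathrm{tr}\,W\le1+\sqrt{\varepsilon\,\mathrm{tr}\,W}$, and hence $\mathrm{tr}\,W\le1.01$. If $\mathrm{tr}X\ge R^2$, then $c\ge R^2/d$, so $\mathrm{tr}\,W\ge1-\kappa\varepsilon\ge0.99$. The upper bound in (3) follows from $\log(1+y_i)\le x_i(1+\log(1+y_i))\le2Lx_i$.

We turn to (4). By convexity and $Q\succeq I/R$, we always have
$$\Phi(X+A)-\Phi(X)-\langle W,A\rangle\le3\|A\|_{\rm op}\le3R\|A\|_Q.$$
So assume $\varepsilon\|A\|_Q\le1/8$, and write $A=A^\circ+\mu I$. Since $\mathrm{tr}\,Q^2\ge1/(4d)$, we have $|\mu|\le2\sqrt d\,\|A\|_Q\le c/2$. Put
$$c'=c+\mu,\qquad A'=A-\frac\mu cX_+=A^\circ+\frac\mu RQ^{-1},\qquad G=\frac R{c'}Q^{1/2}A'Q^{1/2}.$$
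Then $\|A'\|_Q\le\|A^\circ\|_Q+2\varepsilon\|A\|_Q$, so $\|G\|_{\rm op}\le1/2$. Moreover,
$$I-\frac{X_++A}{c'}=(RQ)^{-1/2}(I-G)(RQ)^{-1/2}\succ0.$$
Thus $c'$ is admissible for $X+A\preceq X_++A$. Since $x\mapsto f(x_+)$ is nondecreasing and at most $f$,
$$\mathrm{tr}f\Big(\frac{(X+A)_+}{c'}\Big)\le\mathrm{tr}f\Big(\frac{X_++A}{c'}\Big)=\mathrm{tr}f\Big(\frac{X_+}c\Big)+\frac R{c'}\langle W,A'\rangle+\mathrm{tr}f(G).$$
Insert $c'$ in the definition of $\Phi(X+A)$. The terms linear in $\mu$ cancel by (6). Using $f(x)\le x^2$ for $x\le1/2$, we obtain
$$\Phi(X+A)-\Phi(X)-\langle W,A\rangle\le\kappa Rf\Big(-\frac\mu c\Big)+\frac{c'}R\mathrm{tr}f(G)\le4\kappa\varepsilon^3\|A\|_Q^2+\frac{2R}c\|A'\|_Q^2.$$
The bound on $\|A'\|_Q$ now gives (4).

For (5), note that $c-\kappa R\log c$ is increasing for $c\ge x_0=R/\varepsilon$, and that $T=\sqrt m\,x_0$. Hence
$$\Phi(x_0I+S)\ge x_0+\|S\|_{\rm op}-\kappa R\log\big((1+\sqrt m)x_0\big).$$
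The choice $c=x_0+R$ gives $\Phi(x_0I)\le x_0+R-\kappa R\log x_0+2R\log(1+1/\varepsilon)$. Subtracting proves (5). ∎

Consequently, throughout the algorithm,
$$\varepsilon/\sqrt m\le\eta\le2\varepsilon,\qquad \mathrm{tr}\,U\le1.02,\qquad \mathrm{tr}\,Q\le2,\qquad \eta Q\preceq4\varepsilon U.$$
For the last claim, use $Q_{11}\le2W_{11}$, and $\eta/R\le\varepsilon\eta(D_2)_{jj}$ for $j\ge2$. Since $Q\hat S^\circ Q\succeq-\|\hat S^\circ\|_Q\,Q$, we get $U_t\succeq(1-2048m^2\varepsilon)U\succeq0$. Also $\mathrm{tr}\,U_t=\mathrm{tr}\,U$. So flush rounds are well defined.

### A.3 Properties of the sampling scheme

Consider one round of Algorithm 1 with input $\rho$. Let $\sigma^a$ be the state of the system added to buffer $a$, conditional on all classical outcomes, or $0$ if none is added. Put
$$\pi_{ij}=\frac{Q_{ii}Q_{jj}}{\gamma_{ij}^2},\qquad v(\sigma)=\sum_{i,j}\pi_{ij}\big(\sigma_{ii}^{a(i,j)}+\sigma_{jj}^{a(i,j)}\big).$$

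**Lemma 6.** *The $b_i$ are nonnegative, $\mathbb E\,\mathcal D\sigma=\rho$, and $\|\mathcal D\sigma\|_Q^2\le v(\sigma)$. With constants independent of $C_0$ and $C_1$,*
$$\eta\,\mathbb Ev(\sigma)\le C_2\Big(\eta\langle W+D_1,\rho\rangle+\frac1R\Big),\qquad \sum_{i,j}\pi_{ij}\lesssim\frac\varepsilon\eta\le\sqrt m,\qquad \sum_{i,j}\gamma_{ij}^{-2}\lesssim d^2+R\sqrt m.$$

*Proof.* If $W_{11}\le1/3$, then $b_k=U_{kk}/\mathrm{tr}\,U$, so $\sum_{k\ne i,j}b_k\ge(0.99-2/3)/1.02$.

Otherwise $s_1,s_2\le1/2$, and probe $a$ has mean action $(1-s_a)e_1e_1^*+s_aD_a$. Thus $b_1\ge\frac1{3.06}-\frac15\ge\frac1{10}$. For $j\ge2$ we have $b_j\ge0$, because $U\succeq s_1D_1+s_2D_2$.

In both cases $\gamma_{ij}\ge1/20$ when $a(i,j)=0$, and $\gamma_{ij}\ge\sqrt{s_a}/80$ when $a(i,j)=a\ne0$.

A test of $e_k$ preserves diagonal entries on average, and it preserves an off-diagonal entry $(i,j)$ if $k\ne i,j$ and erases it otherwise. This proves unbiasedness for buffer $0$.

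A probe stores the system with overall Kraus operator $K=F(I-ww^*)$, where
$$\sqrt2K^*e_1=z,\qquad \sqrt2K^*e_i=-\bar\phi\sqrt{1-s_a}\,z,\qquad \sqrt2K^*e_j=e_j\quad(j\ne1,i).$$
Averaging over $\phi$, the entry $(K\rho K^*)_{1j}$ has mean $\frac12\sqrt{s_a}\,\rho_{1j}$ for $j\ne1,i$, and $\frac12\sqrt{s_a}(1-s_a)\rho_{1j}$ for $j=i$. Averaging over $i$ proves unbiasedness for buffers $1$ and $2$. The same formulas give
$$\mathbb E\sigma^a_{11}\le s_a\rho_{11}+\langle D_a,\rho\rangle,\qquad \mathbb E\sigma^a_{jj}\le\rho_{jj}+s_a(D_a)_{jj}\,\rho_{11}\quad(j\ge2).$$

Entries of buffer $1$ have $Q_{jj}\le2W_{jj}$, and there are at most $2Rs_1$ such indices $j$. Entries of buffer $2$ have $Q_{jj}\le2/R$. The three buffers therefore contribute at most the following amounts, up to absolute constants.

| Buffer | Each $\pi_{ij}$ | $\sum\pi_{ij}$ | $\mathbb Ev(\sigma)$ | $\sum\gamma_{ij}^{-2}$ |
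|---|---|---|---|---|
| $0$ | $Q_{ii}Q_{jj}$ | $1$ | $\langle W,\rho\rangle+1/R$ | $d^2$ |
| $1$ | $(D_1)_{jj}$ | $1$ | $\rho_{11}+\langle D_1,\rho\rangle$ | $R$ |
| $2$ | $1/(R\eta)$ | $\varepsilon/\eta$ | $\varepsilon\rho_{11}+1/(R\eta)$ | $d/\eta\le R\sqrt m$ |

When probes are used, $\rho_{11}\le3\langle W,\rho\rangle$, so the three displayed bounds follow. Lastly, $|\sigma^a_{ij}|^2\le\sigma^a_{ii}$ gives $\|\mathcal D\sigma\|_Q^2\le v(\sigma)$. ∎

### A.4 Proof of Theorem 1

Take $C_1=\max(1,16C_2)$. Sums $\sum_e$ run over epochs, and $W,Q,U,\eta,\mathcal D,v$ refer to the current epoch. The expected number of epochs is at most $hT+T/m+1\le3T/m$.

Let $\sigma_t$ be the triple stored in round $t$, and let $B_t$ be the sum of $\mathcal D\sigma_s$ over the earlier rounds of the same epoch. Given the classical history, including the adversary's choices, the stored systems are in a product state. Hence Lemma 4 applies whenever the buffers are read. Together with Lemma 6, it gives
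$$\mathbb E\sum_e\hat S=\mathbb E\sum_t\rho_t,\qquad \mathbb E\sum_e\langle W,\hat S\rangle=\mathbb E\sum_t\langle W,\rho_t\rangle.$$
Each entry of each $\hat\Sigma^a$ has second moment $O(m^2)$. Conditionally on the past, it follows that
$$\mathbb E\|\hat S\|_Q^2\lesssim m^{5/2},\qquad \mathbb E\|\hat S\|_F^2\lesssim m^2(d^2+R\sqrt m).\tag{7}$$

**Step 1: The comparator's reward.** We first bound $\mathbb E\sum_e\mathrm{err}(\hat S)$. By (7), its first part is $O(\kappa\varepsilon^3m^{3/2}T)=O(\kappa\varepsilon^2m^2R)=O(R)$.

For the second part, let $\Lambda$ be the largest modulus of an entry of the three outcomes. Then $\|\hat S\|_Q\lesssim m^{1/4}\Lambda$ and $\mathbb Ee^{\Lambda/2}\le6d4^m$. By (1), the event $\varepsilon\|\hat S\|_Q>1/8$ forces $\Lambda\ge40mL$, and
$$\mathbb E\big[\Lambda\,\mathbf 1\{\Lambda\ge40mL\}\big]\le4e^{-10mL}\,\mathbb Ee^{\Lambda/2}\lesssim(dT)^{-8}.$$
So the second part totals $O(1)$.

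Put $V=\mathbb E\sum_e\eta\|\hat S^\circ\|_Q^2$. Sum (4) over epochs, apply Jensen's inequality to the final value of $\Phi$, and use (5). This gives
$$\Big\|\mathbb E\sum_t\rho_t\Big\|_{\rm op}\le\mathbb E\sum_t\langle W,\rho_t\rangle+4V+O(RL^2).\tag{8}$$

**Step 2: The learner earns $4V$.** Let $B$ be the sum of $\mathcal D\sigma_t$ over a whole epoch. By Lemmas 4 and 6, conditionally on the history just before the buffers are read,
$$\eta\,\mathbb E\|\hat S^\circ\|_Q^2\le\eta\|B^\circ\|_Q^2+\eta\sum_{t\in e}v(\sigma_t)+O(\varepsilon\sqrt m).$$
Expanding the square gives $\|B^\circ\|_Q^2\le\sum_{t\in e}\big(2\langle B_t^\circ,\mathcal D\sigma_t\rangle_Q+v(\sigma_t)\big)$. Since $\varepsilon\sqrt m\cdot T/m=R$, we obtain
$$V\le2\,\mathbb E\sum_t\eta\langle B_t^\circ,\rho_t\rangle_Q+2\,\mathbb E\sum_t\eta\,v(\sigma_t)+O(R).\tag{9}$$

Given the history and $\rho_t$, round $t$ is a flush with probability $h$, and then $\hat S$ has mean $B_t$. If the correction were always applied, it would earn $16\eta\langle B_t^\circ,\rho_t\rangle_Q$ in expectation. It is omitted only when $\|\hat S^\circ\|_Q>16m$, at a loss of at most $64m\eta\|\hat S^\circ\|_Q\le4\eta\|\hat S^\circ\|_Q^2$. Therefore
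$$\begin{aligned}\mathbb E\sum_t\langle U_t,\rho_t\rangle&\ge\mathbb E\sum_t\langle U,\rho_t\rangle+16\,\mathbb E\sum_t\eta\langle B_t^\circ,\rho_t\rangle_Q-4V\\&\ge\mathbb E\sum_t\big(\langle U,\rho_t\rangle-16\eta\,v(\sigma_t)\big)+4V-O(R)\\&\ge\mathbb E\sum_t\langle W,\rho_t\rangle+4V-O(R).\end{aligned}\tag{10}$$
The second line uses (9). The third uses Lemma 6, the choice of $C_1$, and $T/R\le R$.

**Step 3: Normalization.** The learner's mean reward is $\langle U_t,\rho_t\rangle/\mathrm{tr}\,U$, which is at least $\langle U_t,\rho_t\rangle-(\mathrm{tr}\,U-1)_+$.

Write $X=x_0I+S+N$, where $S$ is the sum of $\rho_t$ over completed epochs. Then
$$\mathrm{tr}X_+\le R^2+T+\sqrt d\,\|N\|_F\le3R^2+d\|N\|_F^2/R^2.$$
By (3), the bound $\mathrm{tr}\,U\le\mathrm{tr}\,W+4C_1\eta$, and the choice of $\kappa$,
$$(\mathrm{tr}\,U-1)_+\le\frac{2L\varepsilon^2}{R^3}\|N\|_F^2+\frac{4C_1R}T.$$
The matrix $N$ is a martingale indexed by epochs. Doob's inequality and (7) give $\mathbb E\max\|N\|_F^2\lesssim Tm(d^2+R\sqrt m)$. Hence
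$$\mathbb E\sum_t(\mathrm{tr}\,U-1)_+\lesssim Lm^2(\varepsilon^2R+\sqrt m)+R\lesssim R,$$
where we used $\sqrt m\le\varepsilon R$ and (1). Combining this with (8) and (10) yields $\mathrm{Reg}_T\lesssim RL^2$.

**Step 4: Short horizons.** Condition (1) holds for all $T\ge T_0=\lceil C'dm^{9/2}\log^2(ed)\rceil$, with $C'$ a large constant. If $T<T_0$, tune the algorithm for horizon $T_0$. Appending rounds with $\rho_t=I/d$ does not change the regret, which is therefore $O(dm^2\log^3(ed))$. ∎

## B Proof of the regret lower bound

We work in the relaxed game. Expectations include the choice of $P$, except in Lemma 9. We use the notation of discrete records. For continuous records, probabilities and POVM elements are replaced by their densities with respect to the law of $x$ on maximally mixed inputs.

### B.1 From regret to estimation

**Lemma 7.** *If $\mathbb E\|\mathbb E[H\mid x]\|_F^2\le2^{-10}p$, then $\mathrm{Reg}_T\ge\Delta T/16$ for some value of $P$.*

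*Proof.* Let $H_t=K_tHK_t^*$. Since $\mathcal N_t$ fixes $I$ and $\mathrm{tr}H=0$,
$$\rho_t=\frac Id+\frac\Delta2\big(H_t-\mathrm{tr}(H_t)\,\nu_t\big).$$
Each update moves $K_t$ by at most $\theta$ in nuclear norm. Thus $\|K_t-I\|_*\le p/16$ and $\|H_t-H\|_*\le p/8$. It follows that
$$\langle P/p,H_t\rangle\ge1-\frac pd-\frac18\ge\frac38,\qquad \big|\mathrm{tr}(H_t)\,\langle P/p-W_t,\nu_t\rangle\big|\le\frac p8\cdot\frac2d\le\frac18.$$
Define $\hat P=\theta\sum_tK_t^*W_tK_t$, which is a function of $x$. Summing over rounds,
$$\sum_t\langle P/p-W_t,\rho_t\rangle\ge\frac{\Delta T}2\Big(\frac14-\frac{16}p\langle\hat P,H\rangle\Big).$$
The sum defining $\hat P$ telescopes to $I-K_{T+1}^*K_{T+1}$. So $0\preceq\hat P\preceq I$, and $\|\hat P\|_F^2\le\mathrm{tr}\,\hat P\le p/16$. Cauchy–Schwarz now gives $\mathbb E\langle\hat P,H\rangle\le p/128$.

For fixed $P$, the comparator $P/p$ is an average of fixed pure states. Hence the regret, averaged over $P$, is at least $\Delta T/16$. ∎

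### B.2 An identity for the posterior mean

The record has law $\mathbb P_P(x)=\mathrm{tr}(E_x\rho^{\otimes T})$ for a POVM $(E_x)$ that does not depend on $P$. Define the state
$$\tau_x=(\rho^{\otimes T})^{1/2}E_x(\rho^{\otimes T})^{1/2}/\mathbb P_P(x),$$
and let $M=M(P,x)$ be the sum of its $T$ one-system marginals. The use of this matrix to express derivatives of the likelihood follows [ZH18, CLL24, KLMR26]. The next lemma is an integration by parts of the kind behind the van Trees inequality [GL95].

**Lemma 8.** *With $g=\Delta/\sqrt{\alpha\beta}$, we have $\mathbb E[H\mid x]=\frac gd\,\mathbb E[P^\perp MP\mid x]$.*

*Proof.* For skew-Hermitian $A$, the substitution $P\mapsto e^{sA}Pe^{-sA}$ preserves the integral $\int P\,\mathbb P_P(x)\,dP$. The commutator $[A,P]$ is block off-diagonal, so $\rho^{-1/2}[A,\rho]\rho^{-1/2}=g[A,P]$. Differentiating at $s=0$ gives
$$\mathbb E\big[\,[A,P]+g\,\mathrm{tr}(A[P,M])\,P\ \big|\ x\big]=0.$$
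By complex linearity, this holds for every matrix $A$. Take $A=e_ie_j^*$ in a fixed orthonormal basis, multiply on the left by $e_je_i^*$, and sum over $i,j$. The first term becomes $dP-pI=dH$. The second becomes $g[P,M]P=-gP^\perp MP$. ∎

### B.3 The effect of bounded memory

We use data processing, strong subadditivity, and the bound $\mathrm I(\mathsf A;\mathsf B)\le2\log\dim\mathsf B$ for quantum mutual information [Wat18].

**Lemma 9.** *Let $\Gamma=1+\sqrt{2q}\,\lceil\log_2T\rceil$. For every fixed $P$,*
$$\mathbb E\|P^\perp MP\|_F^2\le T\min(p,\Gamma).$$

*Proof.* Let $u$ and $v$ range over orthonormal bases of the ranges of $P$ and $P^\perp$, respectively. Let $A$ be the sum of the operators $uv^*$ acting on the $T$ systems. Then $|v^*Mu|^2=|\mathrm{tr}(\tau_xA)|^2\le\mathrm{tr}(\tau_xA^*A)$. Since $\mathbb E\tau_x=\rho^{\otimes T}$, the right side has mean $T\beta\le T/d$. Summing over $u,v$ gives the bound $Tp$.

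For the other bound, purify copy $t$ with a reference system $\mathsf R_t$, using the canonical purification in the basis $(u,v)$. Given $x$, the references are in the state $\xi_x=\tau_x^\top$. Transposition does not change the norm we are bounding. Consider the two-system operator
$$O=\sum_{u,v}\big(uv^*\otimes vu^*+vu^*\otimes uv^*\big).$$
It is the swap restricted to an invariant subspace, so it is Hermitian with norm $1$. Writing $\xi_{x,r}$ for marginals and expanding the square,
$$\|P^\perp MP\|_F^2\le T+\sum_{r<s}\mathrm{tr}\big(O\,(\xi_{x,r}\otimes\xi_{x,s})\big).\tag{11}$$

Fix adjacent intervals $J=(t_0,t]$ and $J'=(t,t_1]$. We claim that the terms of (11) with $r\in J$ and $s\in J'$ have total mean at most $\sqrt{2q}\,(|J|+|J'|)$.

**Information across the cut.** Let $y=x_{\le t}$. Given $y$, the rest of the record is produced from the memory and from fresh copies independent of it and of $\mathsf R_J$. Hence
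$$\mathrm I(\mathsf R_J;x\mid y)\le2q,\qquad \mathbb E[\xi_{x,J'}\mid y]=\rho^{\otimes|J'|}.$$
Introduce the auxiliary state
$$\omega=\mathbb E\big[\,|x\rangle\langle x|\otimes\xi_{x,J}\otimes\xi_{x,J'}\big].$$
Its marginal on $(x,\mathsf R_J)$ is the true one. In $\omega$, the system $\mathsf R_{J'}$ is prepared from $x$ and is independent of $y$. So, in $\omega$,
$$\mathrm I(\mathsf R_J;\mathsf R_{J'})\le\mathrm I(y\mathsf R_J;\mathsf R_{J'})=\mathrm I(\mathsf R_J;\mathsf R_{J'}\mid y)\le\mathrm I(\mathsf R_J;x\mid y)\le2q.$$
For $s\in J'$, let $\delta_s=\mathrm I(\mathsf R_J;\mathsf R_s)$ in $\omega$. This is the relative entropy of $\omega_{J,s}$ with respect to $\omega_0=\rho^{\otimes(|J|+1)}$. The marginal on $\mathsf R_{J'}$ is a product, so strong subadditivity gives $\sum_{s\in J'}\delta_s\le2q$.

**From information to correlation.** Let $O_{rs}$ be $O$ acting on $\mathsf R_r\mathsf R_s$, and put $O_s=\sum_{r\in J}O_{rs}$. Expand $\mathrm{tr}(\omega_0O_s^k)$ into words in the $O_{rs}$. A word in which some $r$ occurs exactly once contributes zero, because $v^*\rho u=0$. Every other word contributes at most $1$ in modulus. Counting these words gives, for $\lambda>0$,
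$$\mathrm{tr}(\omega_0e^{\lambda O_s})\le(e^\lambda-\lambda)^{|J|}\le e^{|J|\lambda^2}.$$
Measure $O_s$, and apply data processing followed by the classical Donsker–Varadhan inequality. This yields
$$\mathrm{tr}(\omega_{J,s}O_s)\le\inf_{\lambda>0}\Big(\frac{\delta_s}\lambda+|J|\lambda\Big)=2\sqrt{|J|\delta_s}.$$
The sum over $s\in J'$ is at most $2\sqrt{2q|J||J'|}\le\sqrt{2q}\,(|J|+|J'|)$, which proves the claim.

Finally, split $[T]$ recursively into halves. Each pair $r<s$ is separated by exactly one split, and each of the $\lceil\log_2T\rceil$ levels contributes at most $\sqrt{2q}\,T$. Substituting in (11) gives the bound $T\Gamma$. ∎

### B.4 Completing the proof of Theorem 2

Choose
$$\Delta=\frac{2^{-14}}T\min\Big\{T,\ \max\big(d,\sqrt T,\sqrt{dT/\Gamma}\big)\Big\},\qquad p=\Big\lfloor\tfrac12\min(d,1/\Delta)\Big\rfloor.$$
It suffices to prove that $\mathrm{Reg}_T\ge\Delta T/16$.

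If $\Delta T<1/32$, let $\rho_1$ be a uniformly random basis state and let $\rho_t=I/d$ afterwards. For some choice of $\rho_1$, the regret is at least $1-1/d\ge1/2$.

Otherwise $\theta\le1/(32\Delta T)\le1$, so Algorithm 2 is well defined. Since $p\ge\frac14\min(d,1/\Delta)$, we have $\alpha\ge\max(\frac1{2d},\Delta)\ge\frac1{8p}$. Hence $g^2\le16pd\Delta^2$. Lemma 8, Jensen's inequality and Lemma 9 give
$$\mathbb E\|\mathbb E[H\mid x]\|_F^2\le\frac{g^2}{d^2}\,T\min(p,\Gamma)\le16p\cdot\frac{\Delta^2T}d\min\Big(\frac1\Delta,\ d,\ \Gamma\Big)\le2^{-10}p.$$
The three entries of the last minimum handle, in order, the three entries of the maximum defining $\Delta$. Lemma 7 completes the proof. ∎
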